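# Single-copy stabilizer learning for equilibrium states of local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an $(n-t)$-dimensional group of Pauli symmetries of an $n$-qubit state takes $\Omega(2^t)$ single-copy measurements in the worst case, but only $O(n)$ two-copy measurements. Many-body states usually have $t=\Theta(n)$, which suggests an exponential quantum advantage for finding their symmetries. We determine when this advantage occurs for equilibrium states of unknown $k$-local Hamiltonians, with $k$ constant. Our single-copy algorithm replaces $t$ by the number of logical qubits that few-body expectation values cannot see. First, for independent random couplings of bounded density, in any fixed symmetry sector and at any temperature from zero to $\mathrm{poly}(n)$, it costs $\mathrm{poly}(n)2^r$. Here $r$ counts the logical qubits that commute with every interaction, and any single-copy learner that handles all sectors needs $\Omega(2^r)$ copies. No spectral gap is assumed, and $r\le1$ for the Ising, XYZ, cluster and Kitaev honeycomb models. Second, for arbitrary couplings whose total strength is polynomial in units of the temperature, the algorithm is within a polynomial of the best single-copy learner on each individual sector Gibbs state. Third, for unique ground states with an inverse-polynomial relative gap, non-adaptive single-qubit measurements suffice, even under constant readout noise. In contrast, some 2-local thermal states require measurement depth $\Omega(n)$ on a line.

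## I. Introduction

The Pauli operators that fix a quantum state up to sign form its stabilizer group. This group describes the checks of a quantum code, the parity of an Ising magnet, the symmetries protecting a cluster phase and the fluxes of a Kitaev spin liquid. Its generators can act on all $n$ qubits, so they cannot be found by trying candidates one at a time.

When two copies can be measured together, Bell sampling finds the group from $O(n)$ samples [2, 6]. Single-copy algorithms use $\mathrm{poly}(n)2^t$ samples, where $n-t$ is the dimension of the group [2, 3]. Cho and Kim [1] reduced the measurement depth to $O(\log n)$ for almost all groups with $t=O(\log n)$, and showed that the factor $2^t$ is unavoidable in the worst case. Later work extended the shallow protocol to all groups [4] and reached $O(n2^t)$ samples for pure states [5].

These single-copy guarantees are exponential for most of the systems that motivate the problem. An Ising ground state in a transverse field has $t=n-1$, and the honeycomb model has $t\approx n/2$. Ref. [1] accordingly proposed symmetry identification in many-body systems as a physically motivated quantum advantage. However, its lower bound uses a state with $t$ maximally mixed qubits. Does the advantage persist for ground states and thermal states of interacting systems, and what determines the cost for them?

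We answer these questions for few-body Hamiltonians with unknown terms and unknown geometry. The table summarizes the results at constant accuracy and confidence, with all energy scales polynomially bounded.

| Input | Single-copy cost | Result |
|---|---|---|
| Any state, any threshold $\gamma$ | $\widetilde O(\gamma^{-2}+n^2 2^{w_\gamma})$, with $w_\gamma\le t$ | Theorem 1 |
| Random couplings, fixed unknown sector | $2^r$ up to a $\mathrm{poly}(n)$ factor | Theorem 2 |
| Any sector Gibbs state, $T>0$ | Optimal on each state, up to a polynomial | Theorem 3 |
| Low-energy state, $D$ low-lying levels | $\mathrm{poly}(n,D)$, single-qubit measurements | Theorem 4 |
| A 2-local thermal family | Polynomial, but exponential at depth $o(n)$ on a line | Theorem 5 |

Earlier algorithms search for Pauli operators with expectation value $\pm1$. We also use the operators whose expectation value is merely nonzero, because each of them commutes with every symmetry. The main task is to show that equilibrium states have enough such operators of low weight. For random couplings, this follows from a bound on the curvature of the free energy that holds down to zero temperature. For arbitrary couplings, we show that a shortage of such operators makes the state hard for every single-copy learner.

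## II. Preliminaries

We label the operators $W_a\in\{I,X,Y,Z\}^{\otimes n}$ by $a\in V=\mathbb F_2^{2n}$, so that $W_aW_b\propto W_{a+b}$ and $W_aW_b=(-1)^{[a,b]}W_bW_a$. The symplectic complement of a set $U$ is $U^\perp$. We write
$$\langle a\rangle_\rho=\mathrm{tr}(\rho W_a),\qquad \mathrm{Weyl}(\rho)=\{a:\langle a\rangle_\rho^2=1\}.$$
The set $\mathrm{Weyl}(\rho)$ is an isotropic subspace, and $t=n-\dim\mathrm{Weyl}(\rho)$ is the nullity.

For a subspace $U$, define
$$\mathrm{rad}\,U=U\cap U^\perp,\qquad r(U)=\tfrac12(\dim U-\dim\mathrm{rad}\,U).$$
Since $2r(U)$ is the rank of the symplectic form on $U$, the function $r$ is monotone under inclusion. The space $U$ contains a nondegenerate subspace of dimension $2r(U)$, which some Clifford circuit maps to the Pauli operators on $r(U)$ qubits. Hence a state commuting with all $W_x$, $x\in U$, has the form
$$C\left(\frac{I}{2^{r(U)}}\otimes\tau\right)C^\dagger,\qquad C\text{ Clifford}.\tag{1}$$

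Fix a constant $k$, and let $\mathcal Q$ be the set of nonzero labels of weight at most $k$. A *$k$-local Hamiltonian of strength at most $J$* is
$$H=\sum_{q\in\mathcal Q}h_qW_q,\qquad \sum_q|h_q|\le J.$$
No lattice or degree bound is assumed.

A *sector* is the projector $\Pi$ onto a joint eigenspace of commuting Pauli operators, which may have any number and any weight. We allow $\Pi=I$, and require these operators to commute with every term of $H$. The *sector Gibbs state* at temperature $T$ is
$$\frac{\Pi e^{-H/T}}{\mathrm{tr}(\Pi e^{-H/T})},$$
with the limit taken at $T=0$. Among states $\tau$ supported on $\Pi$, it minimizes the free energy $\mathrm{tr}(H\tau)-TS_{\rm vN}(\tau)$. Entropies are in nats.

A *single-copy learner* measures one copy at a time, adaptively, and stores only classical data. Implicit constants may depend on $k$, and $\widetilde O$ hides powers of $\log(n/\delta)$.

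## III. Visible operators and hidden qubits

We start from an elementary selection rule.

**Lemma 1 (Selection rule).** If $\langle a\rangle_\rho\ne0$, then $a\in\mathrm{Weyl}(\rho)^\perp$.

*Proof.* For $x\in\mathrm{Weyl}(\rho)$ we have $W_x\rho W_x=\rho$, so $\langle a\rangle_\rho=(-1)^{[a,x]}\langle a\rangle_\rho$. ∎

**Definition 1 (Hidden qubits).** For $0<\gamma\le1$, call $q\in\mathcal Q$ *visible* if $|\langle q\rangle_\rho|\ge\gamma$. Let $A_\gamma$ be the span of the visible labels. The number of *hidden qubits* is
$$w_\gamma(\rho)=r\big((A_\gamma+\mathrm{Weyl}(\rho))^\perp\big).$$

This number is nondecreasing in $\gamma$, and $w_\gamma\le r(\mathrm{Weyl}(\rho)^\perp)=t$. The hard instance of Ref. [1] has $w_\gamma=t$.

At the other extreme, suppose that all $X_i$ and $Z_iZ_{i+1}$ are visible on a chain. Then $w_\gamma=0$, and Gaussian elimination leaves $X^{\otimes n}$ as the only candidate symmetry. This weight-$n$ operator is identified without being measured.

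**Lemma 2 (Finding the visible span).** With probability $1-\delta$, a total of $O(\gamma^{-2}\log(n/\delta))$ non-adaptive single-qubit Pauli measurements yield a subspace $A$ with
$$A_\gamma\subseteq A\subseteq\mathrm{Weyl}(\rho)^\perp .$$
Suppose the copies first pass through a fixed unknown Pauli channel whose eigenvalues on $\mathcal Q$ are at least a known $\kappa>0$. Then the same conclusion holds for the noiseless $\rho$, with $\kappa^{-2}$ times as many copies.

Flipping each measured bit independently with probability $p<1/2$ corresponds to $\kappa=(1-2p)^k$.

## IV. Learning the stabilizer group

We use the learning task of Refs. [1, 2]. The learner is not told $t$.

**Definition 2 (Valid output).** Let $0<\epsilon<1/4$. An isotropic subspace $\widehat S$ is *valid* for $\rho$ if $\widehat S\supseteq\mathrm{Weyl}(\rho)$ and $\mathbb E_{x\sim\widehat S}\langle x\rangle_\rho^2\ge1-\epsilon$.

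**Theorem 1 (Upper bound for every state).** There is an adaptive single-copy algorithm, using Clifford measurements and given only $k,\epsilon,\delta$, with the following property. For every state $\rho$ and every $\gamma\in(0,1]$, with probability at least $1-\delta$ it returns a valid subspace after using
$$\widetilde O\big(\gamma^{-2}+n^2\,2^{w_\gamma(\rho)}+n/\epsilon\big)$$
copies. It spends $\mathrm{poly}(n)$ time per copy.

For an isotropic subspace $L$, let $\mathrm{Diff}(L,m)$ denote computational difference sampling [2]. This routine measures the commuting operators in $L$ separately on both members of $m$ pairs of copies. It returns the subspace of those $x\in L$ whose two outcomes agree in every pair.

> **Algorithm 1: One trial at threshold $\gamma$**
>
> Set $\ell=\lceil\ln(4n/\delta)\rceil$ and $m=2n+\lceil\log_2(20n\ell/\delta)\rceil$.
>
> 1. Obtain $A$ from Lemma 2 with failure probability $\delta/4$. Set $G=A^\perp$.
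> 2. While $r(G)>0$, run a *phase* of at most $5\cdot2^{r(G)}\ell$ rounds.
>    - In each round, draw a uniformly random maximal isotropic subspace $L\subseteq G$ and compute $K=\mathrm{Diff}(L,m)$.
>    - If $K\not\subseteq\mathrm{rad}\,G$, replace $G$ by $G\cap K^\perp$ and end the phase.
>    - If the phase uses all its rounds without an update, go to step 3.
> 3. Return $\mathrm{Diff}(\mathrm{rad}\,G,\lceil2(n+\ell)/\epsilon\rceil)$.

Step 1 confines the symmetries to $G$. Step 2 shrinks $G$ until they all lie in its radical, which step 3 measures in a single basis. The full algorithm repeats the trial with decreasing thresholds and increasing budgets. Appendix B gives the proof.

## V. Average case

An *interaction pattern* is a nonempty set $\mathcal P\subseteq\mathcal Q$. Put $M=|\mathcal P|$ and
$$r=r(\mathcal P^\perp).$$
This is the number of logical qubits of the subsystem code whose gauge operators are the interactions. We draw $H=\sum_{q\in\mathcal P}h_qW_q$ with independent couplings $h_q\in[-1,1]$, each having density at most $\phi$. Taking $\phi=\mathrm{poly}(n)$ covers inverse-polynomially small random perturbations of any prescribed couplings.

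**Theorem 2 (Random couplings).** Fix $\mathcal P$, the coupling distributions and a temperature $T\in[0,\infty)$.

(a) Fix a sector $\Pi$ before drawing the couplings, and set
$$\gamma=\frac{\delta}{16\phi M(M+T)},\qquad \eta=8(M+T)\gamma^2 .$$
With probability at least $1-\delta$ over the couplings, the following holds simultaneously for all states $\rho$ supported on $\Pi$ whose free energy is within $\eta$ of the minimum in that sector: every $q\in\mathcal P$ is visible at threshold $\gamma$. Consequently $w_\gamma(\rho)\le r$, and the copy bound of Theorem 1 is at most
$$\widetilde O\big(\phi^2M^2(M+T)^2/\delta^2+n^2\,2^r+n/\epsilon\big).$$

(b) Suppose a single-copy learner uses at most $N\ge1$ copies. Suppose also that, for each fixed sector, it succeeds on the sector Gibbs state with probability at least $0.9$ over the couplings and outcomes. Then $N\ge2^r/50$, even if the learner is told $H$.

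Thus, for polynomial $\phi$ and $T$ and constant $\epsilon$ and $\delta$, two-copy measurements give a superpolynomial advantage exactly when $2^r$ is superpolynomial. At $T=0$ with $\Pi=I$, part (a) covers every ground state, whatever the gap or degeneracy.

| Interaction pattern | $\mathcal P^\perp$ | $r$ |
|---|---|---|
| Transverse-field Ising, connected graph | $\langle X^{\otimes n}\rangle$ | $0$ |
| XYZ, connected graph | $\langle X^{\otimes n},Z^{\otimes n}\rangle$ | $\le1$ |
| Cluster model with $X$ field, even ring | $\langle X_{\rm odd},X_{\rm even}\rangle$ | $0$ |
| Kitaev honeycomb model on a torus [17] | Loop operators | $0$ |
| X-cube model on an $L\times L\times L$ torus [18] | Normalizer of the code | $6L-3$ |

In the first four rows $t=\Theta(n)$, and the cost falls from exponential to polynomial. The last row is a geometrically local model with a superpolynomial advantage.

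The key to part (a) is the following lemma, proved in Appendix C.

**Lemma 3 (Curvature of the free energy).** Let $H$ and $W$ be Hermitian, with $\|H\|\le J$ and $W^2=I$. Let $F(H)$ be the minimum free energy at temperature $T\ge0$. For $0<s\le J+T$,
$$\min_\pm F(H\pm sW)\le F(H)-\frac{s^2}{4(J+T)}.$$

The expectation value of an interaction is the slope of $F$ in its coupling. By the lemma, this slope can stay near zero only on a short interval, which a random coupling is unlikely to hit.

## VI. Worst case

For specially chosen couplings, some interactions may be invisible. We next show that if this makes our algorithm slow on a sector Gibbs state, then every single-copy learner is slow on that same state.

For $B\ge1$, let $\mathcal G_B$ be the set of sector Gibbs states with $T>0$ for which $H/T$ is $k$-local and has strength at most $B$.

**Theorem 3 (Optimality on each instance).** Consider a single-copy learner, with arbitrary measurements and unlimited computation, that returns a valid subspace with probability at least $0.9$ on every state in $\mathcal G_B$. Suppose that on a particular $\rho\in\mathcal G_B$ it stops within $N\ge1$ copies with probability at least $0.9$. Then, for all $\gamma\in(0,1]$,
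$$N\ge\frac1{50}\min\Big\{2^{w_\gamma(\rho)},\ \frac1{B\gamma}\Big\}.\tag{2}$$
Consequently, the copy bound of Theorem 1 on $\rho$ is at most
$$\widetilde O(B^2N^2+n^2N+n/\epsilon).$$
Moreover, every $\rho\in\mathcal G_B$ is within trace distance $\sqrt{B\gamma/2}$ of a state $C(I/2^{w_\gamma(\rho)}\otimes\tau)C^\dagger$ with $C$ Clifford.

For polynomial $B$ and constant $\epsilon$, the single-copy complexity of each state is therefore polynomially related to $n$ and the single quantity
$$\Lambda(\rho)=\inf_{0<\gamma\le1}\big(\gamma^{-2}+2^{w_\gamma(\rho)}\big).$$
The theorem also describes all hard states. At $\gamma=\sqrt{2/\Lambda}$ we have $2^{w_\gamma}\ge\Lambda/2$. If $\Lambda$ is superpolynomial, then $\rho$ is negligibly close to a Clifford encoding of a state with $\omega(\log n)$ maximally mixed qubits. Within $\mathcal G_B$, the construction used in Ref. [1] is thus the only source of a superpolynomial advantage.

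## VII. Measurement depth

At low energy, entangling gates can be removed altogether, with no assumption of randomness.

**Theorem 4 (Single-qubit measurements).** Let $H$ be an unknown $k$-local Hamiltonian of strength at most $J$ and ground energy $E_0$, and let $0<\Delta\le2J$. The learner is given $J$, $\Delta$ and the parameters $\kappa,D,\Gamma$ below. Put $N_0=(J/\epsilon\Delta)^2\log(n/\delta)$. Each of the following algorithms uses single-qubit Pauli measurements, succeeds with probability $1-\delta$, and runs in time polynomial in $n$ and its number of copies.

(a) Suppose $H$ has a unique ground state $\psi$ and gap at least $\Delta$. Then $O(N_0/\kappa^2)$ non-adaptive measurements, subject to the noise of Lemma 2, yield a subspace valid for $\psi$.

(b) Suppose $H$ has at most $D$ eigenvalues below $E_0+\Delta$, counted with multiplicity, and $\mathrm{tr}(H\rho)\le E_0+\epsilon\Delta/10$. Then two rounds of noiseless measurements on
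$$O(N_0)+\widetilde O(n^2D^4/\epsilon^6)$$
copies yield a subspace valid for $\rho$.

(c) Let $\psi$ be as in (a), and let $\Gamma$ be a fixed finite group of single-qubit unitaries, possibly non-abelian. Then $O(N_0)$ noiseless non-adaptive measurements yield generators of a group $K\subseteq\Gamma^n$. This group contains every $g\in\Gamma^n$ with $g\psi\propto\psi$, and every $g\in K$ satisfies $|\langle\psi|g|\psi\rangle|^2\ge1-\epsilon$.

In (a), constant noise makes the measured expectation of a weight-$n$ symmetry exponentially small, yet the symmetry is still recovered in polynomial time. In (b), the proof also gives $2^{w_\gamma}\le2D$ at $\gamma=\epsilon\Delta/(20J)$. Clifford measurements therefore achieve linear dependence on $D$. This is optimal, because the hard states of Ref. [1] are ground states of $-\sum_{i\le n-t}Z_i$, for which $D=2^t$.

For random couplings, noise can be tolerated without a gap.

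**Corollary 1.** On the event of Theorem 2(a), suppose that $\mathrm{Weyl}(\rho)\supseteq\mathcal P^\perp$, as holds for any nondegenerate ground state. Then $O((\kappa\gamma)^{-2}\log(n/\delta))$ non-adaptive single-qubit measurements, subject to the noise of Lemma 2, recover $\mathrm{Weyl}(\rho)$ exactly with probability $1-\delta$.

*Proof.* Lemma 2 gives $\mathcal P^\perp\subseteq\mathrm{Weyl}(\rho)\subseteq A^\perp\subseteq\mathcal P^\perp$. ∎

For general thermal states, deep circuits are necessary even when there are no hidden qubits.

**Theorem 5 (Lower bound on depth).** Let $n$ be even and $k\ge2$. There is a family of sector Gibbs states of one 2-local Hamiltonian, at constant temperature, with $w_{1/25}=0$ throughout and with the following property. Any single-copy learner that succeeds on the family with probability $0.9$, using nearest-neighbor circuits of depth $d$ on a line, needs $\Omega(2^{n/4-2d})$ copies.

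The Hamiltonian couples distant sites of the line. Theorems 4 and 5 are proved in Appendices E and F.

## VIII. Discussion and Outlook

For equilibrium states, large nullity does not by itself make symmetry learning hard. For generic couplings, the cost is set by the degeneracy $2^r$ that noncommuting Pauli symmetries force on every energy level. This removes the superpolynomial advantage for familiar magnets and spin liquids, and locates it in systems such as fracton models and code Hamiltonians with many logical qubits.

The polynomial factors here are not optimized. In particular, for pure states with $w_\gamma=t$, Ref. [5] has a better dependence on $n$. Our noise guarantees cover only Theorem 4(a) and Corollary 1. It remains open whether the quadratic loss in Theorem 3 is necessary. It would also be useful to bound $w_\gamma$ for highly excited eigenstates and for steady states of dissipative dynamics, where the variational argument does not apply.

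## Appendix A: Related work

*Stabilizer learning.* The single-copy bounds of Refs. [1–5] are exponential in the nullity. Ref. [7] is efficient when the generators themselves have low weight. Step 2 of Algorithm 1 applies the random-basis method of Refs. [2, 3] in a quotient space, with a second-moment estimate like that of Ref. [1]. Passing to such a quotient also appears in the treatment of the GHZ state in Ref. [1]. Our lower bounds build on the likelihood-ratio method for Pauli testing [8]. Theorem 3 transfers that method to each individual thermal state.

*Finding symmetries.* Qubit tapering [9] computes the Pauli symmetries of a known Hamiltonian as a symplectic complement. We apply the same linear algebra to measured expectation values. Ref. [10] infers conservation laws and continuous symmetries from measurement data. The state hidden subgroup problem [11] concerns general states. Theorem 4(c) solves a non-abelian case of it for gapped ground states, using classical algorithms for group constraints [16].

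*Equilibrium states.* It is well known that local marginals determine Gibbs states and unique ground states [12, 19], and we use the associated variational and relative-entropy arguments. The Hamiltonian learning results of Ref. [12] concern full Gibbs states on lattices or bounded-degree graphs, with costs that grow rapidly at low temperature. A full Gibbs state has a trivial stabilizer group. Our inputs are restricted to an unknown sector, and we never reconstruct $H$.

*Other tools.* Exposing hidden structure through a small random perturbation is an idea from smoothed analysis [13]. Lemma 3 plays the role of the Falk–Bruch susceptibility bound, and its proof uses the entropy accounting of measurement and feedback [14]. Theorem 4(b) uses the Goldreich–Levin search [15].

## Appendix B: Performance guarantees of the learning algorithm

Write $S=\mathrm{Weyl}(\rho)$.

*Proof of Lemma 2.* Measure each qubit in a uniformly random Pauli basis. For $q$ of weight $j$, record $3^j$ times the product of the outcomes on its support if the bases match $q$, and zero otherwise. This variable has mean $\langle q\rangle_\rho$ and absolute value at most $3^k$.

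By Hoeffding's inequality and a union bound, the stated number of copies estimates all $O(n^k)$ means to within $\gamma/3$. Let $A$ be spanned by the labels whose estimates have absolute value at least $\gamma/2$. These include all visible labels and no label with mean zero. Lemma 1 gives the claim.

A Pauli channel multiplies each mean by its eigenvalue. Zero means remain zero, and visible means remain at least $\kappa\gamma$ in absolute value. In the noisy case we therefore use $\kappa\gamma$ in place of $\gamma$. ∎

We will use one identity twice. Let $\mu$ be a distribution on the characters of a subspace $L$ such that $\mathbb E_{\chi\sim\mu}\chi(x)=\langle x\rangle_\rho^2$. Let $Y$ be a group of characters with common kernel $K\subseteq L$. Since $\mathbb E_{x\sim K}\chi(x)=\mathbf 1\{\chi\in Y\}$,
$$\mathbb E_{x\sim K}\langle x\rangle_\rho^2=\mu(Y).\tag{B1}$$

**Lemma 4 (Difference sampling, cf. [2]).** Let $L$ be isotropic and $K=\mathrm{Diff}(L,m)$.

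1. We always have $K\supseteq L\cap S$.
2. Except with probability $2^{n-m}$, we have $K\subseteq S^\perp$.
3. Except with probability $e^{n-\epsilon m/2}$, we have $\mathbb E_{x\sim K}\langle x\rangle_\rho^2\ge1-\epsilon$.

*Proof.* For one pair of copies, let $\chi(x)$ be the product of the two outcomes of $W_x$. The sign in $W_xW_y=\pm W_{x+y}$ cancels between the copies, so $\chi$ is a character of $L$. Its mean at $x$ is $\langle x\rangle_\rho^2$. The space $K$ is the common kernel of $m$ independent such characters, which gives item 1.

A label with mean zero lies in $K$ with probability $2^{-m}$. A union bound over $L$ and Lemma 1 give item 2.

While the group generated by the sampled characters has mass below $1-\epsilon$, the next sample enlarges it with probability above $\epsilon$. It can be enlarged at most $n$ times. By (B1), item 3 fails with probability at most $\Pr[\mathrm{Bin}(m,\epsilon)\le n]\le e^{n-\epsilon m/2}$. ∎

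**Lemma 5 (Progress in one round).** Suppose $S\subseteq G$ and $S\not\subseteq\mathrm{rad}\,G$, and put $u=r(G\cap S^\perp)$. A uniformly random maximal isotropic subspace $L\subseteq G$ contains an element of $S\setminus\mathrm{rad}\,G$ with probability at least $2^{-u}/5$.

*Proof.* Work in the symplectic space $G/\mathrm{rad}\,G$, of dimension $2g$, where $g=r(G)$. The image $\bar L$ is a uniform Lagrangian. The image $\bar S$ is isotropic of dimension $s\ge1$. Its symplectic complement is the image of $G\cap S^\perp$, so $u=g-s$.

Let $X=|\bar L\cap\bar S|-1$. By symmetry, a nonzero vector lies in $\bar L$ with probability $1/(2^g+1)$. Given that event, a second, different nonzero vector commuting with it lies in $\bar L$ with probability $1/(2^{g-1}+1)$. Therefore
$$\nu:=\mathbb EX=\frac{2^s-1}{2^g+1}\ge\frac{2^{-u}}3,\qquad \mathbb EX^2\le\nu+2\nu^2 .$$
Cauchy–Schwarz gives $\Pr[X>0]\ge\nu/(1+2\nu)\ge2^{-u}/5$. Since $L\supseteq\mathrm{rad}\,G$, the event $X>0$ supplies the required element. ∎

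*Proof of Theorem 1.* We first analyze one trial, writing $w=w_\gamma(\rho)$.

If $x\in G\setminus\mathrm{rad}\,G$, then $G\cap x^\perp$ has codimension one in $G$, and its radical contains both $x$ and $\mathrm{rad}\,G$. Hence every update lowers $r(G)$. There are at most $n$ phases and at most $5n2^n\ell$ rounds.

Step 1 fails with probability at most $\delta/4$. Item 2 of Lemma 4 fails in some round with probability at most $5n2^n\ell\cdot2^{n-m}\le\delta/4$. Outside these events,
$$S\subseteq G\subseteq A_\gamma^\perp$$
throughout the trial, so $u=r(G\cap S^\perp)\le\min\{w,r(G)\}$. There are two kinds of phase.

- If $S\subseteq\mathrm{rad}\,G$, then $G\subseteq S^\perp$ and $r(G)=u\le w$. The phase has at most $5\cdot2^w\ell$ rounds.
- Otherwise, by Lemmas 4 and 5, an update occurs within $5\cdot2^u\ell$ rounds, except with probability $e^{-\ell}\le\delta/(4n)$.

Excluding a further event of probability $\delta/4$, step 2 thus uses at most $10n2^w\ell m$ copies. It ends either with $G=\mathrm{rad}\,G$ or after a phase of the first kind. In both cases $S\subseteq\mathrm{rad}\,G$. By Lemma 4, step 3 returns a valid subspace except with probability $e^{-\ell}\le\delta/4$.

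To remove the input $\gamma$, run trials $j=1,2,\dots$ with $\gamma_j=2^{-j/2}$ and $\delta_j=\delta/(2j^2)$. Abort trial $j$ if step 2 is about to exceed $2^j$ copies, and return the first completed output. With probability at least $1-\sum_j\delta_j\ge1-\delta$, every trial would meet the guarantees above if allowed to finish. On this event the returned subspace is valid.

For any $\gamma$, monotonicity of $w_\gamma$ shows that trial $j$ finishes once
$$2^j\ge\max\{\gamma^{-2},\ 10n2^{w_\gamma}\ell_jm_j\}.$$
Taking $\gamma=1$ shows that only $j=O(n+\log(1/\delta))$ occurs. Thus $\ell_j=O(\log(n/\delta))$ and $m_j=\widetilde O(n)$. The budgets form a geometric series, and step 3 runs once, which gives the copy bound. The classical work consists of updating $O(n^k)$ averages and linear algebra over $\mathbb F_2$. ∎

## Appendix C: Visibility for random couplings

*Proof of Lemma 3.* Let $\rho$ attain $F(H)$. We build trial states by weakly measuring $W$. Set
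$$a=\frac{s}{2(J+T)}=\sin2\theta,\qquad 0<\theta\le\pi/4,$$
and define
$$K_\pm=\frac{\cos\theta\,I\mp\sin\theta\,W}{\sqrt2},\qquad p_\pm=\mathrm{tr}(K_\pm^2\rho),\qquad\rho_\pm=\frac{K_\pm\rho K_\pm}{p_\pm}.$$
Here $K_\pm^2=(I\mp aW)/2$ and $a\le1/2$, so the $p_\pm$ are positive and sum to one.

Using $2\sin^2\theta\le a^2$, we obtain
$$\sum_\pm p_\pm\mathrm{tr}(H\rho_\pm)=\cos^2\theta\,\mathrm{tr}(H\rho)+\sin^2\theta\,\mathrm{tr}(WHW\rho)\le\mathrm{tr}(H\rho)+Ja^2.\tag{C1}$$
Since $K_\pm$ commutes with $W$,
$$\sum_\pm\pm\,p_\pm\mathrm{tr}(W\rho_\pm)=\mathrm{tr}\big[\rho W(K_+^2-K_-^2)\big]=-a.\tag{C2}$$

It remains to bound the loss of entropy. The state $\rho_\pm$ has the same spectrum as $\rho'_\pm=\rho^{1/2}K_\pm^2\rho^{1/2}/p_\pm$, and $\sum_\pm p_\pm\rho'_\pm=\rho$. Let $P_z$, $z=\pm1$, be the eigenprojectors of $W$.

Draw $z$ with probability $\mathrm{tr}(\rho P_z)$. Prepare a register $R$ in the state proportional to $\rho^{1/2}P_z\rho^{1/2}$, and draw a sign $y$ with $\Pr[y\mid z]=(1-ayz)/2$. Then $y=\pm$ has probability $p_\pm$, and the conditional state of $R$ is $\rho'_\pm$. Data processing gives
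$$S_{\rm vN}(\rho)-\sum_\pm p_\pm S_{\rm vN}(\rho_\pm)=I(y:R)\le I(y:z)\le a^2.\tag{C3}$$
For the last step, $I(y:z)$ is at most the relative entropy of a coin with probabilities $(1\pm a)/2$ from a fair coin. That is at most their $\chi^2$-divergence, which equals $a^2$.

Use $\rho_\pm$ as a trial state for $H\pm sW$. Equations (C1)–(C3) yield
$$\sum_\pm p_\pm F(H\pm sW)\le F(H)+(J+T)a^2-sa=F(H)-\frac{s^2}{4(J+T)}.$$
The minimum is at most this average. ∎

*Proof of Theorem 2(a).* Restrict all operators to the range of $\Pi$. Each $W_q$, $q\in\mathcal P$, remains a Hermitian involution, and $\|H\|\le M$.

Fix $q\in\mathcal P$ and all other couplings, and write $F(h)$ for the minimum free energy when $h_q=h$. Call $h\in[-1,1]$ *bad* if some state with free energy at most $F(h)+\eta$ has $|\langle q\rangle|<\gamma$.

Suppose that $h_0-s$ and $h_0+s$ are both bad, with $0<s\le1$. Using their witnessing states as trial states at $h_0$ gives, for both signs,
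$$F(h_0)\le F(h_0\pm s)+\eta+\gamma s.$$
Lemma 3 with $J=M$ then implies
$$s^2\le4(M+T)\gamma s+32(M+T)^2\gamma^2,$$
so $s\le8(M+T)\gamma$.

The bad values therefore lie in an interval of length $16(M+T)\gamma$. By independence, $h_q$ is bad with probability at most $16\phi(M+T)\gamma=\delta/M$. A union bound shows that, with probability at least $1-\delta$, every $q\in\mathcal P$ is visible in every admissible state. Then $(A_\gamma+\mathrm{Weyl}(\rho))^\perp\subseteq\mathcal P^\perp$, and $w_\gamma(\rho)\le r$. ∎

## Appendix D: Lower bounds on the number of copies

For a fixed protocol, let $d_N(\sigma,\sigma')$ be the total variation distance between its transcripts on $N$ copies of $\sigma$ and of $\sigma'$. The following is a form of the standard argument in Ref. [8].

**Lemma 6 (Adaptive testing).** Let $\sigma_x\le2\sigma$ be states indexed by a random $x$. For a POVM element $O$ with $\mathrm{tr}(O\sigma)>0$, put
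$$a_x(O)=\frac{\mathrm{tr}(O\sigma_x)}{\mathrm{tr}(O\sigma)}-1.$$
Suppose every allowed POVM satisfies $\sum_O\mathrm{tr}(O\sigma)\,\mathbb E_xa_x(O)^2\le v$. Then every adaptive protocol satisfies
$$\mathbb E_x\,d_N(\sigma,\sigma_x)\le\sqrt{Nv}+4Nv.$$

*Proof.* Draw the transcript under $\sigma$, independently of $x$. Let $a_j\in[-1,1]$ be the value of $a_x$ at the $j$th outcome. For each $x$, these are martingale differences. The likelihood ratio is $\mathcal L=\prod_j(1+a_j)$, and $d_N=\mathbb E(1-\mathcal L)_+$. We claim that
$$(1-\mathcal L)_+\le\Big|\sum_ja_j\Big|+4\sum_ja_j^2 .$$
If some $|a_j|>1/2$, the right side exceeds one. Otherwise, use $1-\mathcal L\le-\ln\mathcal L$ and $\ln(1+a)\ge a-a^2$.

Averaging over $x$ and the transcript gives $\mathbb E(\sum_ja_j)^2=\sum_j\mathbb Ea_j^2\le Nv$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 7 (Planting a symmetry).** Let $U$ be nondegenerate of dimension $2w\ge2$, and let $\sigma$ commute with $W_x$ for all $x\in U$. For uniform $x\in U\setminus\{0\}$, put $\sigma_x=(I+W_x)\sigma$.

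1. Each $\sigma_x$ is a state with $x\in\mathrm{Weyl}(\sigma_x)$.
2. If $N\le2^w/50$, then $\mathbb E_xd_N(\sigma,\sigma_x)<0.23$.
3. A fixed isotropic subspace contains $x$ with probability at most $1/3$.

*Proof.* Item 1 and the bound $\sigma_x\le2\sigma$ follow from the form (1).

For a POVM element $O$, consider the state $\omega=\sigma^{1/2}O\sigma^{1/2}/\mathrm{tr}(O\sigma)$. We have $a_x(O)=\langle x\rangle_\omega$. The sum $\sum_{x\in U}\langle x\rangle_\omega^2$ is $2^w$ times the purity of a $w$-qubit state, so it is at most $2^w$. Lemma 6 applies with $v=(2^w-1)/(4^w-1)=1/(2^w+1)$. This gives item 2, since $\sqrt{1/50}+4/50<0.23$.

An isotropic subspace meets $U$ in dimension at most $w$. It therefore contains $x$ with probability at most $1/(2^w+1)\le1/3$. ∎

Below, $\mathcal E_x$ is the event that the learner stops within $N$ copies and returns an isotropic subspace that does not contain $x$.

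*Proof of Theorem 2(b).* The case $r=0$ is trivial. Otherwise, choose a nondegenerate $U\subseteq\mathcal P^\perp$ of dimension $2r$, and let $\sigma$ be the Gibbs state in the sector $I$. It commutes with $U$. The state $\sigma_x$ is the Gibbs state in the sector $(I+W_x)/2$, and this sector does not depend on the couplings.

Average over the couplings and $x$. The event $\mathcal E_x$ has probability at least $0.9\cdot\frac23=0.6$ on $\sigma$, and at most $0.1$ on $\sigma_x$. If $N\le2^r/50$, this contradicts Lemma 7, which holds for each value of the couplings. ∎

*Proof of Theorem 3.* Absorb $1/T$ into $H$, so that $\rho\propto\Pi e^{-H}$. Since $\rho$ has full rank on $\Pi$, the group $S=\mathrm{Weyl}(\rho)$ is exactly the group defining the sector. Put $w=w_\gamma(\rho)$.

Split $H=H'+H''$, where $H'$ contains the terms with labels in $A_\gamma+S$, and let $\sigma\propto\Pi e^{-H'}$. The state $\sigma$ commutes with all of $(A_\gamma+S)^\perp$. It therefore has the form (1) with $w$ maximally mixed qubits.

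A label $q$ of $H''$ is not visible, so $|\langle q\rangle_\rho|<\gamma$. It also anticommutes with some element of $(A_\gamma+S)^\perp$, so $\langle q\rangle_\sigma=0$. On the range of $\Pi$, the operator $\ln\rho-\ln\sigma$ equals $-H''$ plus a constant. Hence the relative entropies satisfy
$$S_{\rm rel}(\rho\|\sigma)+S_{\rm rel}(\sigma\|\rho)=\mathrm{tr}[(\sigma-\rho)H'']\le B\gamma .$$
Pinsker's inequality gives the last assertion of the theorem. Together with additivity, it also gives
$$d_N(\rho,\sigma)\le\sqrt{NB\gamma/2}.\tag{D1}$$

Equation (2) is trivial if $w=0$. Otherwise, choose a nondegenerate $U\subseteq(A_\gamma+S)^\perp$ of dimension $2w$. Each $\sigma_x$ is the Gibbs state of $H'$ in the sector $\Pi(I+W_x)/2$. Thus $\sigma_x\in\mathcal G_B$, and $\mathcal E_x$ has probability at most $0.1$ on it. On $\rho$, the average probability of $\mathcal E_x$ is at least $0.8\cdot\frac23$. For the learner truncated after $N$ copies, it follows that
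$$\mathbb E_xd_N(\rho,\sigma_x)>0.43 .$$
If (2) failed, then (D1) and Lemma 7 would bound this average by $0.1+0.23$, a contradiction.

Finally, take $\gamma=1/(100BN)$. The second term of (2) then equals $2N$, so $2^{w_\gamma}\le50N$. Substituting into Theorem 1 gives the stated copy bound. ∎

## Appendix E: Single-qubit measurements at low energy

Let $G=A^\perp$, with $A$ from Lemma 2, so that $\mathrm{Weyl}(\rho)\subseteq G$. An element $x\in G$ anticommutes only with invisible terms of $H$. Therefore
$$\mathrm{tr}(HW_x\rho W_x)-\mathrm{tr}(H\rho)=-2\sum_{q:[q,x]=1}h_q\langle q\rangle_\rho\le2J\gamma.\tag{E1}$$

We also use the fact that a subspace $K$ with $\mathbb E_{x\sim K}\langle x\rangle_\rho^2>1/2$ is isotropic. Indeed, suppose $a,b\in K$ anticommute. Then $K=\langle a,b\rangle\oplus K'$, where $K'$ commutes with both. For $z\in K'$, the labels $z+a$, $z+b$ and $z+a+b$ pairwise anticommute, so their squared expectations sum to at most one. The average on each coset $z+\langle a,b\rangle$ is then at most $1/2$.

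*Proof of Theorem 4(a).* Take $\gamma=\epsilon\Delta/(2J)$ and return $G$. For $x\in G$, the gap and (E1) give $\Delta(1-\langle x\rangle_\psi^2)\le\epsilon\Delta$. Hence $G$ is valid. ∎

*Proof of Theorem 4(b).* The first round computes $G$ with $\gamma=\epsilon\Delta/(20J)$ and failure probability $\delta/2$. Put $\zeta=\epsilon/5$ and
$$\tau=\mathbb E_{x\sim G}W_x\rho W_x .$$
By (E1), the energy of $\tau$ is at most $E_0+\zeta\Delta$. Let $R$ project onto energies below $E_0+\Delta$. Then $\mathrm{rank}\,R\le D$ and $\mathrm{tr}(\tau R)\ge1-\zeta$. By (1), $\|\tau\|\le2^{-r(G)}$, so $2^{r(G)}\le2D$. Applying the same argument to $A_\gamma^\perp$ proves the bound $2^{w_\gamma}\le2D$ quoted in the main text.

Let $R'$ project onto the eigenvalues of $\tau$ that are at least $\zeta/D$. It has rank at most $D/\zeta$ and commutes with every $W_x$, $x\in G$. The positive operator $\tau(I-R')$ is bounded by both $\tau$ and $(\zeta/D)I$. Taking its trace separately against $R$ and $I-R$ gives $\mathrm{tr}[\tau(I-R')]\le2\zeta$. Hence
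$$\mathrm{tr}(\rho R')=\mathrm{tr}(\tau R')\ge1-2\zeta .$$

The map $x\mapsto W_x\otimes\overline{W_x}$ is a representation of the abelian group $G$. Let $\mu(\chi)$ be the weight of $\rho\otimes\bar\rho$ on the joint eigenspace with character $\chi$. This construction is used only in the analysis. It satisfies $\mathbb E_{\chi\sim\mu}\chi(x)=\langle x\rangle_\rho^2$.

The range of $R'\otimes\overline{R'}$ is invariant, so it lies in the sum of at most $(D/\zeta)^2$ joint eigenspaces. These have total mass at least $(1-2\zeta)^2\ge1-4\zeta$. Set $\theta=\zeta^3/D^2$. Discarding those of mass below $\theta$ loses at most $\zeta$. Thus the characters with $\mu(\chi)\ge\theta$ have total mass at least $1-\epsilon$.

The second round finds these characters. Fix subspaces $0=G_0\subset G_1\subset\dots\subset G$ with $\dim G_j=j$. For each $j$, draw $O((n+\log(1/\delta))/\theta^2)$ uniform labels $x\in G_j$. Measure each $W_x$ qubit by qubit on two separate copies, and let $b$ be the product of the two eigenvalues. For every character $\alpha$ of $G_j$,
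$$\mathbb E[b\,\alpha(x)]=\mu\{\chi:\chi|_{G_j}=\alpha\}.$$
There are fewer than $2^{2n+1}$ pairs $(j,\alpha)$. By Hoeffding's inequality, all the empirical means are accurate to $\theta/4$, except with probability $\delta/2$.

Starting from $G_0$, extend each retained character in both possible ways, and retain the extensions whose estimate is at least $\theta/2$. At most $4/\theta$ survive at each level, so the search takes polynomial time. The final list contains every character of mass at least $\theta$, and only characters of positive mass.

Return the common kernel $\widehat S$ of the list. Every character of positive mass is trivial on $\mathrm{Weyl}(\rho)$, so $\widehat S\supseteq\mathrm{Weyl}(\rho)$. Equation (B1) gives $\mathbb E_{x\sim\widehat S}\langle x\rangle_\rho^2\ge1-\epsilon$, so $\widehat S$ is valid. The second round uses $\widetilde O(n^2/\theta^2)$ copies. ∎

*Proof of Theorem 4(c).* Put $\xi=\epsilon\Delta/(4J|\Gamma|^k)$. Use the estimators from Lemma 2 to obtain, for every set $X$ of $k$ qubits, an estimate $\widehat\rho_X$ of the marginal $\rho_X$ with trace-norm error at most $\xi$. Let $K_X\subseteq\Gamma^X$ be generated by all $g$ with $\|g\widehat\rho_Xg^\dagger-\widehat\rho_X\|_1\le2\xi$. Define
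$$K=\{g\in\Gamma^n:g|_X\in K_X\text{ for every }X\}.$$
An exact symmetry preserves every marginal, so it lies in $K$.

Each generator of $K_X$ moves $\rho_X$ by at most $4\xi$. Each element of $K_X$ is a product of at most $|\Gamma|^k$ generators, so it moves $\rho_X$ by at most $\epsilon\Delta/J$. For $g\in K$, the state $g\psi$ therefore has energy at most $E_0+\epsilon\Delta$. The gap gives the overlap bound.

To compute $K$, start from $\Gamma^n$ acting on $n|\Gamma|$ points and impose the $O(n^k)$ constraints one at a time. Each constraint asks for the stabilizer of a point in the action on the cosets $\Gamma^X/K_X$. For a permutation group given by generators, the Schreier–Sims algorithm computes a point stabilizer in polynomial time, with a number of generators at most quadratic in the number of points [16]. ∎

## Appendix F: Lower bound on the measurement depth

*Proof of Theorem 5.* Pair site $i\le n/2$ with $i'=n+1-i$, and take
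$$H=-\sum_{i\le n/2}(X_iX_{i'}+Z_iZ_{i'}),\qquad T=12 .$$
The $n$ terms are independent commuting Pauli operators. For $x\in\mathbb F_2^n$, let $P_x$ be the product of the operators $X_iX_{i'}$ and $Z_iZ_{i'}$ selected by $x$. Their common eigenvectors $|s\rangle$ satisfy $P_x|s\rangle=(-1)^{x\cdot s}|s\rangle$ and are maximally entangled across the middle cut.

Let $\rho_0$ be the Gibbs state, and put $\lambda=\tanh(1/12)$. The family is
$$\rho_x=\frac{(I+P_x)\rho_0}{1+b_x},\qquad b_x=\mathrm{tr}(P_x\rho_0)=\lambda^{|x|}.$$
In every $\rho_x$, each of the $n$ operators has expectation at least $\lambda/2>1/25$. Their labels span a Lagrangian, so $w_{1/25}=0$.

In $\rho_0$, every nonidentity Pauli operator has squared expectation at most $\lambda^2<1/4$. A nonzero subspace thus has average at most $5/8$, and the only valid output is $\{0\}$. For $x\neq0$, that output is invalid. A successful learner must therefore have
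$$\mathbb E_xd_N(\rho_0,\rho_x)\ge0.8(1-2^{-n})\ge0.6\tag{F1}$$
for uniform $x\in\mathbb F_2^n$.

A depth-$d$ circuit contains at most $d$ gates across the middle cut, so its operator Schmidt rank is at most $4^d$. Its POVM can be refined into positive multiples of projectors $|v\rangle\langle v|$, where each unit vector $v$ has Schmidt rank at most $4^d$. This remains true with local ancillas and classical feedback, and the refinement only helps the learner. Each such vector satisfies $|\langle s|v\rangle|^2\le4^d2^{-n/2}$.

The ratio of the largest to the smallest eigenvalue of $\rho_0$ is $e^{n/6}\le2^{n/4}$. Hence the distribution
$$\pi_v(s)=\frac{|\langle s|v\rangle|^2\,\langle s|\rho_0|s\rangle}{\langle v|\rho_0|v\rangle}$$
has all entries at most $2^{2d-n/4}$. Put $c_x(v)=\sum_s\pi_v(s)(-1)^{x\cdot s}$. Parseval's identity gives
$$\mathbb E_xc_x(v)^2=\sum_s\pi_v(s)^2\le2^{2d-n/4}.$$

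In the notation of Lemma 6, $a_x=(c_x-b_x)/(1+b_x)$. Under the outcome distribution of $\rho_0$, the mean of $c_x$ is $b_x$, so the second moment of $a_x$ is at most that of $c_x$. Also, $\rho_x\le2\rho_0$. Lemma 6 therefore applies with variance bound $2^{2d-n/4}$, and (F1) forces $N=\Omega(2^{n/4-2d})$. ∎
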